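# The price of scaling in the BFGS method: polylogarithmic versus linear dependence on the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrei's scaled BFGS update multiplies the secant term by a parameter $\gamma_k$ and the other two terms by a parameter $\delta_k$ which fixes the trace. We determine what each parameter can cost under the Wolfe line search, in a fixed dimension $n\ge2$. Suppose first that $\delta_k=1$, and that the numbers $\gamma_k$ and the eigenvalues of the initial matrix relative to the Hessian lie in an interval whose endpoints have ratio $K$. Then $O(\ln^{n-1}K)$ iterations per digit of accuracy suffice on strongly convex quadratics. The same bound holds asymptotically, for any initial matrix, on smooth strongly convex functions with Lipschitz Hessian. This covers the spectral and the adaptive scaled BFGS methods. For arbitrary choices of $\gamma_k$ the exponent $n-1$ cannot be lowered. When the trace is fixed, the picture changes. In every dimension there are quadratics, initial matrices and Wolfe steps for which the number of iterations per digit is proportional to the condition number. In two variables this happens from the identity matrix and on an open set of starting points, with a fixed over-relaxation of the exact step.

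**Keywords:** Unconstrained optimization · Scaled BFGS method · Wolfe line search · Rate of convergence · Condition number

**Mathematics Subject Classification (2010):** 65K05 · 90C30 · 90C53

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in R^n,\quad n\ge2. \tag{1.1}$$

A quasi-Newton method computes $x_{k+1}=x_k+\alpha_kd_k$, where $d_k=-B_k^{-1}g_k$, $g_k=\nabla f(x_k)$ and $B_k$ is positive definite. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The steps satisfy the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\sigma g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\rho\,g_k^Ts_k, \tag{1.2}$$

with $0<\sigma<1/2$ and $\sigma<\rho<1$. We study the update of Andrei [3],

$$B_{k+1}=\delta_k\left[B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}\right]+\gamma_k\frac{y_ky_k^T}{y_k^Ts_k},\qquad \delta_k,\gamma_k>0. \tag{1.3}$$

Scaling the bracket goes back to Oren and Luenberger [13]. Nocedal and Yuan [12] showed that with their scaling, superlinear convergence may require stepsizes different from one. Cheng and Li [7] took $\delta_k=1$ and a spectral value of $\gamma_k$, and proved R-linear convergence. Andrei [2] proposed an adaptive value of $\gamma_k$. In [3] he added a parameter $\delta_k$ which keeps $\operatorname{tr}B_k=n$, with the aim of clustering the eigenvalues.

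For the standard update, $\delta_k=\gamma_k=1$, explicit rates were obtained by Rodomanov [14], Jin, Jiang and Mokhtari [10] and Ding, Jin, Yang and Zhou [8], building on the potential function of Byrd and Nocedal [6]. The rates in [10, 14] which are free of the condition number rely on the secant equation $B_{k+1}s_k=y_k$. The update (1.3) gives this equation up. If $\delta_k=1$ and $\gamma_k$ varies over a range of ratio $K$, the same potential yields a convergence factor $1-c/K$. For the spectral value, $K$ is the condition number, so this is the order of steepest descent. We know of no better bound for these methods.

The experiments of [3] contain a surprise: the method with both parameters is clearly slower than the method with $\gamma_k$ alone. This suggests a question. *How much of the insensitivity of BFGS to ill-conditioning survives each of the two scalings?* We show that in fixed dimension the two answers are exponentially far apart. The parameter $\gamma_k$ costs at most a power of a logarithm, however it is chosen within its range. Fixing the trace can cost the whole condition number.

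Section 2 rewrites the iteration on a quadratic as a transformation of measures, and Section 3 recalls the selections of the parameters. Section 4 proves the bound $O(\ln^{n-1}K)$ for $\delta_k=1$, by means of a new Lyapunov function, and shows that it is sharp for arbitrary $\gamma_k$. Section 5 gives an upper bound for the method with fixed trace and, for suitable initial matrices, a lower bound of the same order. Section 6 presents a stable example in two variables with $B_0=I$.

## 2. The scaled BFGS iteration on a quadratic function

Define $\eta_k=g_{k+1}^Ts_k/g_k^Ts_k$, which vanishes for an exact line search. For any $f$, (1.2) gives

$$y_k^Ts_k=(1-\eta_k)(-g_k^Ts_k),\qquad \eta_k\le\rho,\qquad \frac{|s_k^Tg_{k+1}|}{y_k^Ts_k}=\frac{|\eta_k|}{1-\eta_k}\le\hat\rho:=\frac1{1-\rho}. \tag{2.1}$$

Now let $f(x)=\frac12x^TGx$, with $G$ positive definite of condition number $\kappa$. Then (1.2) is equivalent to $2\sigma-1\le\eta_k\le\rho$. In particular $|\eta_k|\le\bar\eta:=\max\{\rho,1-2\sigma\}<1$.

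Put $z=G^{1/2}x$ and $A=G^{-1/2}BG^{-1/2}$, so that $f=\|z\|^2/2$. Dropping the index, define

$$h=z^TA^{-1}z,\qquad u=\frac{A^{-1}z}{\|A^{-1}z\|},\qquad c=(u^Tz)^2,\qquad A_-=A-\frac{zz^T}{h}.$$

One iteration is

$$z_+=z-(1-\eta)(u^Tz)u,\qquad A_+=\delta A_-+\gamma uu^T. \tag{2.2}$$

Let $\langle a\rangle$ denote the unit mass at $a$. If $A$ has orthonormal eigenvectors $e_i$ and eigenvalues $a_i$, put $\nu[A,z]=\sum_i(e_i^Tz)^2\langle a_i\rangle$. The total mass is $2f$. Describing a descent method by such measures is an idea of Akaike [1].

**Proposition 2.1.** *Let $z\ne0$ and let $\nu[A,z]$ be supported in $[a,b]$, $a>0$. Then $c\ge(a/b)\|z\|^2$ and*

$$\nu[A_-,z]=\nu'+c\langle0\rangle,$$

*where $\nu'$ has at most $n-1$ atoms, all in $[a,b]$. The measure $\nu[A_+,z_+]$ is obtained by multiplying the positions of the atoms of $\nu'$ by $\delta$ and adding $\eta^2c\langle\gamma\rangle$.*

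*Proof* We may restrict all matrices to the span of $z,Az,A^2z,\dots$. The kernel of $A_-$ is spanned by $u$, and its other eigenvalues interlace those of $A$. Moreover $c=h^2/\|A^{-1}z\|^2\ge ah\ge(a/b)\|z\|^2$. The last assertion follows from (2.2), because $z_+$ and $z$ have the same component in $u^\perp$. ■

## 3. Selection of the scaling parameters

We use the names given in [3].

1) *Spectral scaling, BFGSC* (Cheng and Li [7]). Here $\delta_k=1$ and $1/\gamma_k=\|y_k\|^2/y_k^Ts_k$.

2) *Adaptive scaling, BFGSA* (Andrei [2]). Here $\delta_k=1$ and

$$\frac1{\gamma_k}=\max\left\{1,\ \frac{\|y_k\|^2+|s_k^Tg_{k+1}|}{y_k^Ts_k}\right\}. \tag{3.1}$$

3) *Scaling with fixed trace, BFGSD* (Andrei [3]). Here $\operatorname{tr}B_0=n$, $\gamma_k$ is given by (3.1), and $\delta_k$ is the unique number for which $\operatorname{tr}B_{k+1}=n$:

$$\delta_k=\frac{n-\gamma_k\|y_k\|^2/y_k^Ts_k}{n-q_k},\qquad q_k=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}<n. \tag{3.2}$$

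If $\mu I\preceq\nabla^2f\preceq LI$, then $\|y_k\|^2/y_k^Ts_k\in[\mu,L]$. By (2.1), the value (3.1) then lies in $[\max\{1,\mu\},L+\hat\rho]$.

## 4. Analysis of the scaled BFGS update with one parameter

In this section $\delta_k=1$. Let $K$ be large in terms of $n,\sigma,\rho$, and put

$$J=[1,K^2+1],\quad \epsilon=\frac{1-\bar\eta^2}{6},\quad \tau=\frac{\epsilon}{\ln K},\quad \theta=\frac{\tau}{256n^2},\quad \omega(p)=1+\tau\ln p .$$

On $J$ we have $1\le\omega\le2$ and $\bar\eta^2\omega\le1-3\epsilon$.

Let $r_\lambda(p)=(\lambda-p)/(\lambda+p)$ for $\lambda>0$. Products of these functions are familiar from the ADI method [15]. For a measure $\nu$ on $J$ with at most $n$ atoms and mass $E>0$, define

$$Z_j(\nu)=\min_{R=r_{\lambda_1}\cdots r_{\lambda_j}}\int R^2\omega\,d\nu,\qquad V(\nu)=\sum_{j=0}^{n-1}\theta^j\ln\left(Z_j(\nu)+\frac EK\right). \tag{4.1}$$

For $j=0$ the product is $R=1$. Roughly, $Z_j$ is the mass that remains when the $j$ heaviest atoms are removed.

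The minimum is attained with all $\lambda_i\in J$, since moving a zero towards $J$ decreases $|r_\lambda|$ on $J$. Placing one more zero at the atom which contributes most gives

$$Z_{j+1}\le(1-1/n)Z_j. \tag{4.2}$$

We first show that subtracting the rank-one term never increases $V$.

**Proposition 4.1.** *Let $X$ be symmetric and $z\neq 0$. If $\nu_t=\nu[X-tzz^T,z]$ is supported in $J$ for $0\le t\le t_1$, then $V(\nu_t)$ is nonincreasing on $[0,t_1]$.*

*Proof* The mass $E=\|z\|^2$ is constant and each $Z_j(\nu_t)$ is continuous. It therefore suffices to bound upper right derivatives, denoted $D^+$.

Fix $t$, write $\nu=\nu_t$, and choose minimizers $R_j$ in (4.1). Let $\ell_j$ be the smallest zero of $R_j$ and let $m(v)=\int d\nu(p)/(p+v)$. Put $m_j=m(\ell_j)$ if $1\le j\le n-1$ and $Z_j>0$, and put $m_j=0$ otherwise. We claim that

$$D^+Z_j\le8nZ_j\,(m_j-\theta m_{j+1}),\qquad 0\le j\le n-1. \tag{4.3}$$

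If $Z_j=0$, keeping $R_j$ fixed shows that $Z_j$ grows at most quadratically, so (4.3) holds. Let $Z_j>0$ and write $R=R_j$.

Denote divided differences by $\phi[p,p']$. By the Daleckii–Krein formula [4, Chapter V], the derivative of $\int\phi\,d\nu_t$ is $-\iint\phi[p,p']\,d\nu\,d\nu$ for smooth $\phi$. We take $\phi=R^2\omega$ with $R$ fixed, and use

$$(R^2\omega)[p,p']=\big(R(p)\omega(p)+R(p')\omega(p')\big)R[p,p']+R(p)R(p')\,\omega[p,p'],$$

$$\omega[p,p']=\tau\int_0^\infty\frac{dv}{(p+v)(p'+v)}.$$

This gives $D^+Z_j\le I_1-I_2$, where

$$I_1=-2\iint R(p)\omega(p)R[p,p']\,d\nu\,d\nu,\qquad I_2=\tau\int_0^\infty\left(\int\frac{R(p)}{p+v}\,d\nu(p)\right)^2dv .$$

*Estimate of $I_1$.* For $j=0$ we have $I_1=0$, so let $j\ge1$. The zeros of $R$ are simple. Indeed, suppose that a double zero $\lambda$ is split into $\lambda e^{\pm\zeta}$. The two factors become

$$\frac{\lambda^2+p^2-2\lambda p\cosh\zeta}{\lambda^2+p^2+2\lambda p\cosh\zeta}.$$

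At $\zeta=0$, the square of this expression has a negative derivative with respect to $\cosh\zeta$ if $p\ne\lambda$, and a zero derivative if $p=\lambda$. As $Z_j>0$, the splitting would decrease the integral in (4.1).

Stationarity with respect to $\lambda_i$ reads

$$\int\frac{R^2\omega}{\lambda_i-p}\,d\nu=\int\frac{R^2\omega}{\lambda_i+p}\,d\nu .$$

For fixed $p'$, the rational function $\varphi(p)=R[p,p']/R(p)$ vanishes at infinity and has at most simple poles, located at the $\lambda_i$. It is thus a combination of the functions $1/(\lambda_i-p)$. Hence $\int R^2\omega\,\varphi(p)\,d\nu=\int R^2\omega\,\varphi(-p)\,d\nu$. Since $R(-p)=1/R(p)$, we obtain

$$I_1=2\iint R(p)^2\omega(p)\,\frac{1-R(p)R(p')}{p+p'}\,d\nu\,d\nu .$$

For $a,b\in[-1,1]$ one has $1-ab\le(1-a)+(1-b)$. Therefore

$$1-R(p)\le\frac{2jp}{\ell_j+p},\qquad 1-R(p)R(p')\le\frac{4j(p+p')}{\ell_j+p'}. \tag{4.4}$$

It follows that $I_1\le8jZ_jm_j$.

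*Estimate of $I_2$.* Suppose that $m_{j+1}>4nm_j$. Let $\ell=\ell_{j+1}$ and write $R_{j+1}=Sr_\ell$. By (4.2),

$$\frac{Z_j}{n}\le Z_j-Z_{j+1}\le\int S^2(1-r_\ell^2)\,\omega\,d\nu\le8\ell\,m_{j+1}.$$

For $0<v\le\ell$, the first inequality in (4.4) gives

$$\int\frac{R(p)}{p+v}\,d\nu\ge m(v)-2jm_j\ge\frac{m_{j+1}}2 .$$

Thus $I_2\ge\tau\ell m_{j+1}^2/4\ge\tau Z_jm_{j+1}/(32n)$. Since $I_2\ge0$ always, in every case

$$I_2\ge\frac{\tau}{32n}Z_j\,(m_{j+1}-4nm_j).$$

The two estimates prove (4.3).

The numbers $\zeta_j=Z_j/(Z_j+E/K)$ are nonincreasing in $j$, and $m_0=m_n=0$. Hence

$$D^+V\le8n\sum_{j=0}^{n-1}\theta^j\zeta_j(m_j-\theta m_{j+1})=8n\sum_{j=1}^{n-1}\theta^jm_j(\zeta_j-\zeta_{j-1})\le0. \qquad ■$$

The rest of the iteration decreases $V$ by a fixed amount, whatever the value of $\gamma$ in its range.

**Proposition 4.2.** *Let $\nu'$ have at most $n-1$ atoms, all in $[K+1,K^2+1]$. Put*

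$$\nu_-=\nu'+c\langle1\rangle,\qquad \nu_+=\nu'+\eta^2c\langle1+\gamma\rangle,$$

*where $|\eta|\le\bar\eta$ and $\gamma\in[K,K^2]$. Suppose that $\nu_+\ne0$ and $c\ge E/K$, where $E$ is the mass of $\nu_-$. Then*

$$V(\nu_+)\le V(\nu_-)-\epsilon\theta^{n-1}/n.$$

*Proof* Put $Y_j=Z_j(\nu')$, $Y_{-1}=\infty$ and $N_j=\min\{Y_j+c,Y_{j-1}\}$. Using either the minimizer for $Y_j$, or the minimizer for $Y_{j-1}$ with an additional zero at $1+\gamma$, we get

$$Z_j(\nu_+)\le\min\{Y_j+(1-3\epsilon)c,\ Y_{j-1}\}\le N_j. \tag{4.5}$$

Consider now a minimizer $R$ for $Z_j(\nu_-)$. If all its zeros are at least $\sqrt K$, then $R(1)^2\ge1-4nK^{-1/2}$. Otherwise one of its factors satisfies $r_\lambda^2\ge1-4K^{-1/2}$ on the support of $\nu'$. In both cases

$$Z_j(\nu_-)\ge(1-4nK^{-1/2})N_j. \tag{4.6}$$

Let $i\le n-1$ be the largest index with $Y_{i-1}\ge Y_i+c$; the index $0$ has this property. Since $Y_{n-1}=0$, we have $Y_i\le(n-1)c$. Therefore $N_i=Y_i+c$ and $N_i+E/K\le(n+1)c$, while $Z_i(\nu_+)\le N_i-3\epsilon c$ by (4.5).

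The mass of $\nu_+$ is at most $E$, and $\sum\theta^j\le2$. So (4.5) and (4.6) yield

$$V(\nu_+)-V(\nu_-)\le-\frac{3\epsilon}{n+1}\theta^{n-1}-2\ln(1-4nK^{-1/2}).$$

For large $K$ the last term is negligible compared with $\theta^{n-1}$. ■

**Theorem 4.1.** *There is a constant $C=C(n,\sigma,\rho)$ with the following property. Let $f(x)=\frac12x^TGx$ and $\delta_k=1$. Suppose that all $\gamma_k$ and the support of $\nu[A_0,z_0]$ lie in $[a,Ka]$, where $a>0$ and $K\ge2$. Then, for any Wolfe steps,*

$$f(x_k)\le25\exp\left(-\frac{k}{C\ln^{n-1}K}\right)f(x_0). \tag{4.7}$$

*The condition on the support holds if the eigenvalues of $G^{-1}B_0$ lie in $[a,Ka]$.*

*Proof* By enlarging $C$ we may assume that $K$ is large. Multiplying $A_0$ and all $\gamma_k$ by one constant, with the $\eta_k$ unchanged, does not change the $z_k$. So we may take $a=K$. By Proposition 2.1, every $\nu[A_k,z_k]$ is supported in $[K,K^2]$.

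While $z_k\ne0$, let $V_k=V(\nu[A_k+I,z_k])$. Apply Proposition 4.1 with $X=A_k+I$ and $t_1=1/h_k$, and then Proposition 4.2. This gives $V_{k+1}\le V_k-\epsilon\theta^{n-1}/n$.

Let $\Theta=\sum_{j<n}\theta^j\in[1,2]$. We have $E\le Z_0+E/K$, and $E/K\le Z_j+E/K\le3E$ for all $j$. Since $2\theta\ln K\le1$, it follows that

$$-1\le V_k-\Theta\ln\|z_k\|^2\le2\ln3 .$$

Hence $\|z_k\|^2\le9e\exp(-k\epsilon\theta^{n-1}/(2n))\|z_0\|^2$, which is (4.7). ■

For the asymptotic rate, neither the quadratic form of $f$ nor the condition on $B_0$ is needed.

**Theorem 4.2.** *Let $f$ be twice continuously differentiable, with $\mu I\preceq\nabla^2f\preceq LI$, $\mu>0$, and with $\nabla^2f$ Lipschitz near the minimizer $x^*$. Let $B_0$ be any positive definite matrix, let $\delta_k=1$, and suppose that $\gamma_k\in[a,Ka]$ for all large $k$, where $a>0$ and $K\ge2$. Then every infinite run with Wolfe steps satisfies*

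$$\limsup_{k\to\infty}\,\big(f(x_k)-f(x^*)\big)^{1/k}\le\exp\left(-\frac1{C\ln^{n-1}K}\right),$$

*where $C$ is the constant of Theorem 4.1.*

*Proof* The update is the standard one for the pairs $(s_k,\gamma_ky_k)$. For these pairs $\gamma_ky_k^Ts_k/\|s_k\|^2$ is bounded away from zero and $\gamma_k\|y_k\|^2/y_k^Ts_k$ is bounded above. By [6, Theorem 2.1], there is a positive constant which bounds from below the cosine of the angle between $s_j$ and $-g_j$ for at least half of the indices $j\le k$, for every $k$. With (1.2) this gives R-linear convergence. So the numbers $\varepsilon_k=\|x_k-x^*\|+\|x_{k+1}-x^*\|$ are summable.

Use the coordinates of Section 2 with $x^*=0$ and $G=\nabla^2f(x^*)$. Let $u_k$ be the unit vector opposite to the step, $Q_k=I-u_ku_k^T$ and $H_k=A_k^{-1}$. In these coordinates $y_k=s_k+O(\varepsilon_k\|s_k\|)$. Hence

$$\|A_{k+1}\|\le\max\{\|A_k\|,\gamma_k\}+O(\varepsilon_k),$$

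$$H_{k+1}=Q_kH_kQ_k+\frac{u_ku_k^T}{\gamma_k}+O\big(\varepsilon_k(1+\|H_k\|)\big).$$

Both $A_k$ and $H_k$ are therefore bounded.

We now adapt the bounded deterioration argument of [5]. Let $\mathcal C$ be the set of symmetric matrices with spectrum in $[1/(Ka),1/a]$. Let $D_k$ be $H_k$ minus its nearest point of $\mathcal C$ in the Frobenius norm. For large $k$ the map $H\mapsto Q_kHQ_k+u_ku_k^T/\gamma_k$ preserves $\mathcal C$. Consequently

$$\|D_{k+1}\|_F\le\big(\|D_k\|_F^2-\|D_ku_k\|^2\big)^{1/2}+O(\varepsilon_k),$$

and so $D_ku_k\to0$.

Fix $N$ and let $\varrho_N=\limsup_k(f(x_{k+N})-f(x^*))/(f(x_k)-f(x^*))$. Choose a subsequence attaining $\varrho_N$ along which $z_{k+i}/\|z_k\|$, $A_{k+i}$, $u_{k+i}$ and $\gamma_{k+i}$ converge for $0\le i\le N$. If one of the limits of $z_{k+i}/\|z_k\|$ is zero, then $\varrho_N=0$ by monotonicity. Otherwise the limits form $N$ steps of (2.2), and the conditions (1.2) pass to the limit.

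In the limit $Du=0$. Thus $u$, and with it the initial vector $z$, which is parallel to $Au$, lies in the spectral subspace of $A$ belonging to $[a,Ka]$. Theorem 4.1 gives $\varrho_N\le25\exp(-N/(C\ln^{n-1}K))$. The limit superior in the statement is at most $\varrho_N^{1/N}$, and we let $N\to\infty$. ■

**Corollary 4.1.** *Let $f$ be as in Theorem 4.2 and let $\kappa$ be the condition number of $\nabla^2f(x^*)$. Then BFGSC and BFGSA satisfy the bound of that theorem with $K=2\kappa+\hat\rho$. If $f$ is quadratic and $B_0=I$, they satisfy (4.7) with $K=\max\{2,(L+\hat\rho)/\mu\}$.*

*Proof* By Section 3 the $\gamma_k$ are bounded above and away from zero, so $x_k\to x^*$. Then $\|y_k\|^2/y_k^Ts_k$ eventually lies in an interval of ratio $2\kappa$. By (2.1), the value (3.1) eventually lies in an interval of ratio at most $2\kappa+\hat\rho$. In the quadratic case with $B_0=I$, all $1/\gamma_k$ and the eigenvalues of $A_0^{-1}=G$ lie in $[\mu,L+\hat\rho]$. ■

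To show that the exponent is sharp, we need to describe a step in which one atom dominates.

**Proposition 4.3.** *Let $\nu[A,z]=\sum_{i=1}^nw_i\langle a_i\rangle$, with $w_i>0$ and $a_{i+1}\ge4a_i>0$. Put $v_i=w_i/a_i$. Suppose that, for some $j$ and a sufficiently small $\varepsilon$,*

$$v_i\le\varepsilon v_j\min\{1,a_i/a_j\}\qquad(i\ne j).$$

*Then, up to factors $1+O(\varepsilon)$, we have $c=w_j$, and $\nu'$ consists of the masses $w_i(1-a_j/a_i)^2$ at the points $a_i$, $i\ne j$. The constants depend only on $n$.*

*Proof* We have $h=v_j(1+O(\varepsilon))$ and $c=h^2/\sum_l(v_l/a_l)=w_j(1+O(\varepsilon))$.

A root $p$ of $\sum_lv_l/(a_l-p)=0$ is an eigenvalue of $A_-$ with eigenvector $(A-pI)^{-1}z$. Its mass is

$$\frac{h^2}{\sum_lw_l/(a_l-p)^2}=\frac{h^2}{p\sum_lv_l/(a_l-p)^2}. \tag{4.8}$$

Let $i\ne j$ and $|p-a_i|\le a_i/2$. For $l\ne i$, the number $|a_l-p|$ is comparable to $\max\{a_l,a_i\}$. The hypothesis therefore gives

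$$\sum_{l\ne i}\frac{v_l}{a_l-p}=\frac{v_j}{a_j-p}\,(1+O(\varepsilon)).$$

The equation for $p$ becomes $a_i-p=(v_i/v_j)(p-a_j)(1+O(\varepsilon))$, and its right side is $O(\varepsilon a_i)$. So there is a root $p=a_i(1+O(\varepsilon))$. These $n-1$ roots are all the nonzero eigenvalues of $A_-$.

At this root, every term with $l\ne i$ in the last sum of (4.8) is $O(\varepsilon)$ times the term $l=i$. The mass is thus $v_i(a_i-a_j)^2/a_i$, up to a factor $1+O(\varepsilon)$. ■

**Theorem 4.3.** *There is $C'=C'(n,\rho)$ with the following property. For every sufficiently large $\kappa$ there are a quadratic with condition number $\kappa$ and a run with $B_0=I$, $\delta_k=1$ and Wolfe steps, in which every $\gamma_k$ is an eigenvalue of $G^{-1}$ and*

$$f(x_k)\ge\tfrac12\exp\left(-\frac{C'k}{\ln^{n-1}\kappa}\right)f(x_0)\qquad\text{for all }k.$$

*Proof* Let $T=\kappa^{1/(n-1)}$ and $G=\operatorname{diag}(T^{-1},\dots,T^{-n})$, so that $A_0$ has eigenvalues $T,\dots,T^n$. Put

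$$\beta=\rho^2/2,\qquad M=\left\lfloor\frac{\ln T}{4n\ln(1/\beta)}\right\rfloor,\qquad P=M^{n-1}.$$

The atoms will be used like the wheels of a counter in base $M$. Number the steps $k=1,2,\dots$ and write $k=\sum_{i=1}^nk_iM^{i-1}$, with $0\le k_i<M$ for $i<n$. Let $j(k)$ be the first index with $k_i\ne0$, and put

$$S(k)=\sum_ik_i,\qquad W(k)=T^{j(k)/2}\beta^{S(k)}.$$

If $|k'-k|\le2P$, then $|S(k')-S(k)|\le nM$, and hence $\beta^{S(k')-S(k)}\le T^{1/4}$.

Given $i$ and $k$, let $k'$ be the first step $\ge k$ with $j(k')=i$. Then $k'-k<2P$. Define the target mass of atom $i$ before step $k$ by

$$\hat w_i(k)=W(k')\prod_{k\le t<k',\ j(t)>i}T^{2(i-j(t))}.$$

The product has at most one factor. With $j=j(k)$ we have $\hat w_j(k)=W(k)$ and

$$\frac{\hat w_i(k)}{W(k)}\le T^{(i-j)/2+1/4}\quad(i>j),\qquad \frac{\hat w_i(k)}{W(k)}\le T^{5(i-j)/2+1/4}\quad(i<j). \tag{4.9}$$

Also $\hat w_j(k+1)\le\beta W(k)$. Indeed, either $j(k+M^{j-1})=j$ and equality holds, or the product supplies a factor at most $T^{-2}$.

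Start with $\nu[A_0,z_0]=\sum_i\hat w_i(1)\langle T^i\rangle$. At step $k$ take $\gamma=T^{j(k)}$, and choose $\eta>0$ so that $\eta^2c=\hat w_{j(k)}(k+1)$. We claim that before each step $k$ the positions and masses are $T^i$ and $\hat w_i(k)$, up to factors $1+O(PT^{-1/4})=1+o(1)$.

As long as these factors lie between $1/2$ and $2$, (4.9) allows us to apply Proposition 4.3 with $\varepsilon=O(T^{-1/4})$. Each atom is given its exact target position and mass at least once in every $2P$ steps. Between two such times:

- its position acquires a relative error $O(T^{-1/4})$ per step;
- at a step with $j<i$, its mass is multiplied by $1+O(T^{-1/4})$;
- at the single possible step with $j>i$, its mass is multiplied by $T^{2(j-i)}(1+O(PT^{-1/4}))$.

This proves the claim by induction. In particular $\eta^2\le\beta(1+o(1))\le\rho^2$, so all steps satisfy (1.2).

Finally, $\|z_0\|^2=(1+o(1))\beta T^{n/2}$. After $k$ steps the last atom has mass $(1+o(1))T^{n/2}\beta^{1+\lfloor k/P\rfloor}$. Hence $f(x_k)\ge\frac12\beta^{k/P}f(x_0)$, and $P$ is of order $\ln^{n-1}\kappa$. ■

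**Remark 4.1.** Dividing $B_k$ by $\delta_0\cdots\delta_{k-1}$ turns (1.3) into an update with $\delta_k=1$ and with $\gamma_k/(\delta_0\cdots\delta_k)$ in place of $\gamma_k$. So Theorems 4.1 and 4.2 apply to any method with two parameters for which these quotients stay in a fixed range.

## 5. Convergence analysis of the scaled BFGS update with two parameters

We begin with an upper bound for BFGSD. Its proof is the classical trace and determinant argument, as in [6, 10].

**Proposition 5.1.** *Let $\mu I\preceq\nabla^2f\preceq LI$, $\mu>0$, and $\operatorname{tr}B_0=n$. Then BFGSD with Wolfe steps satisfies, for $N\ge1$,*

$$f(x_N)-f(x^*)\le\left(1-2\sigma(1-\rho)(\det B_0)^{1/N}\frac{\mu}{L+\hat\rho}\right)^N\big(f(x_0)-f(x^*)\big).$$

*Proof* Since $\gamma_k\|y_k\|^2/y_k^Ts_k\le1$, formula (3.2) and the inequality of the means give

$$\delta_k^{n-1}\ge\left(\frac{n-1}{n-q_k}\right)^{n-1}\ge q_k .$$

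Put $t_k=-g_k^Ts_k/\|g_k\|^2$. From $B_ks_k=-\alpha_kg_k$ we get $q_k=\alpha_k/t_k$. Therefore

$$\frac{\det B_{k+1}}{\det B_k}=\delta_k^{n-1}\gamma_k\frac{y_k^Ts_k}{s_k^TB_ks_k}=\frac{\delta_k^{n-1}\gamma_k(1-\eta_k)}{q_kt_k}\ge\frac{1-\rho}{(L+\hat\rho)\,t_k}.$$

As $\det B_N\le1$, the geometric mean of $t_0,\dots,t_{N-1}$ is at least $(\det B_0)^{1/N}(1-\rho)/(L+\hat\rho)$. By (1.2) and strong convexity, step $k$ multiplies $f-f(x^*)$ by at most $1-2\sigma\mu t_k$. Two more applications of the inequality of the means complete the proof. ■

To see that this order is attained, we construct a run which reproduces itself up to a rotation or reflection. Below, $O$ and $\asymp$ refer to $\xi\to1$, with constants depending on $n$ and $\delta$.

**Proposition 5.2.** *Let $\delta>1$ and $0<\xi<1$. There are a positive definite $A$, a vector $z$, a number $\eta$ with $0<|\eta|\le\delta^{1-n}$, and an orthogonal $U$ with $\det U=-1$, such that (2.2) with $\gamma=1$ gives*

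$$A_+=UAU^T,\qquad z_+=\xi Uz. \tag{5.1}$$

*The largest eigenvalue $b$ of $A$ satisfies $b\asymp1/(1-\xi^2)$, and its unit eigenvector $e$ satisfies $\|(I-U)e\|^2=O(1/b)$. The other eigenvalues are $O(1)$, and the smallest is $1$.*

*Proof* Let $b_0=1$ and $b_i>\delta b_{i-1}$ for $1\le i\le n-1$. Put

$$\chi(p)=\prod_{i=0}^{n-1}(p-b_i),\qquad \chi_-(p)=p\prod_{i=1}^{n-1}\left(p-\frac{b_i}{\delta}\right),\qquad w_i=\frac{\chi_-(b_i)}{\chi'(b_i)}.$$

The zeros of the two polynomials interlace, so $w_i>0$. Take $A=\operatorname{diag}(b_i)$ and $z=(\sqrt{w_i})$.

By Lagrange interpolation, $\chi_-$ is the characteristic polynomial of $A-zz^T$. This matrix is singular, so $h=1$ and it equals $A_-$. The mass of $\nu[A_-,z]$ at a zero $p$ of $\chi_-$ is $-\chi(p)/\chi_-'(p)$. In particular $c=\delta^{n-1}$.

Let $F(t)=(1-\delta t)/(1-t/\delta)$, which lies in $(0,1)$ for $0<t<1/\delta$. The mass at $b_i/\delta$, divided by $w_i$, equals

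$$\left(1-\frac1{b_i}\right)\left(1-\frac\delta{b_i}\right)\prod_{l\ge1,\ l\ne i}\frac{b_i-\delta b_l}{b_i-b_l/\delta}.$$

We require this ratio to be $\xi^2$. That is, for $1\le i\le n-1$,

$$\left(1-\frac1{b_i}\right)\left(1-\frac\delta{b_i}\right)\delta^{2(n-1-i)}\,\frac{\prod_{1\le l<i}F(b_l/b_i)}{\prod_{l>i}F(b_i/b_l)}=\xi^2. \tag{5.2}$$

We solve (5.2) by minimizing an energy, as in Stieltjes' treatment of the zeros of orthogonal polynomials. For $t\ge\ln\delta$ let

$$\psi_1(t)=-\int_t^\infty\ln\big[(1-e^{-v})(1-\delta e^{-v})\big]dv,\qquad \psi_2(t)=-\int_t^\infty\ln F(e^{-v})\,dv .$$

Both functions are continuous, nonnegative and decreasing, with slope $-\infty$ at $\ln\delta$. In the variables $t_i=\ln b_i$, equations (5.2) say that the gradient of

$$\sum_{i\ge1}\Big[\psi_1(t_i)+2\big((n-1-i)\ln\delta-\ln\xi\big)t_i\Big]+\sum_{1\le l<i}\psi_2(t_i-t_l)$$

vanishes. The linear coefficients are positive, so this function has a minimum on the closed set $t_i-t_{i-1}\ge\ln\delta$, where $t_0=0$. If some gap were equal to $\ln\delta$, widening it would decrease the function, because of the infinite slope. So the minimum is interior and solves (5.2).

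Multiplying the equations (5.2) with $i\ge m$ gives

$$\prod_{i\ge m}\left(1-\frac1{b_i}\right)\left(1-\frac\delta{b_i}\right)\prod_{1\le l<m\le i}F(b_l/b_i)=\xi^{2(n-m)}\delta^{-(n-m)(n-m-1)}.$$

Every factor on the left lies in $(0,1)$ and is $1-O(b_{m-1}/b_m)$. For $m\le n-2$ the right side is at most $\delta^{-2}$, so $b_m/b_{m-1}=O(1)$. Thus $b_0,\dots,b_{n-2}=O(1)$. For $m=n-1$ and $b=b_{n-1}$ we obtain $1/b\le1-\xi^2=O(1/b)$. The formula for $w_i$ now shows that $w_{n-1}\asymp b$ and that the other $w_i$ are $O(1)$.

Since $w_0=\prod_{i\ge1}(b_i/\delta-1)/(b_i-1)\le\delta^{1-n}$, the choice $\eta^2=\xi^2w_0/c$ gives $0<|\eta|\le\delta^{1-n}$. By Proposition 2.1, $\nu[A_+,z_+]=\xi^2\nu[A,z]$. This measure has $n$ distinct atoms, so (5.1) holds for some orthogonal $U$. Changing the sign of $\eta$ replaces $U$ by $(I-2uu^T)U$. We choose the sign for which $\det U=-1$.

Finally, $\|Uz-z\|\le\|z_+-z\|+(1-\xi)\|z\|=O(1)$ and $z=\sqrt{w_{n-1}}\,e+O(1)$. Hence $\|(I-U)e\|^2=O(1/b)$. ■

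**Theorem 5.1.** *Let $n\ge2$ and $\delta\ge\max\{3,1/\rho,1/(1-2\sigma)\}$. There are $L\in(0,1/2]$ and $C''$, depending only on $n$ and $\delta$, with the following property. For arbitrarily large $\kappa$ there is a quadratic with largest Hessian eigenvalue $L$ and condition number $\kappa$, and there are $x_0\ne0$ and a positive definite $B_0$ of trace $n$, for which BFGSD has a run with Wolfe steps satisfying*

$$\delta_k=\delta,\qquad |\eta_k|\le\delta^{1-n},\qquad f(x_{k+1})\ge\left(1-\frac{C''}\kappa\right)f(x_k)\qquad\text{for all }k.$$

*Proof* Take the data of Proposition 5.2 with $\xi$ close to $1$. By orthogonal invariance, $A_k=U^kAU^{-k}$ and $z_k=\xi^kU^kz$ satisfy (2.2) with the constant parameters $\delta$, $\gamma=1$ and $\eta$. The bound on $|\eta|$ implies (1.2). It remains to find a Hessian for which BFGSD selects exactly these parameters.

Let $S=\frac14(I-U)^T(I-U)$. This matrix commutes with $U$ and satisfies $0\preceq S\preceq I$. It has the eigenvalue $1$, because $\det U=-1$ forces $-1$ to be an eigenvalue of $U$. Since $e^TSe=O(1/b)$, we have $\operatorname{tr}(SA)\le C_0$ for a constant $C_0=C_0(n,\delta)$. Define

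$$L=\min\left\{\frac12,\frac1{C_0}\right\},\qquad \mu=\frac{n-L\operatorname{tr}(SA)}{\operatorname{tr}((I-S)A)},\qquad G=\mu(I-S)+LS .$$

Then $\mu\asymp1/b$, so $\mu<L$ when $\xi$ is close to $1$. The largest eigenvalue of $G$ is $L$. The smallest lies between $\mu$ and $e^TGe=O(1/b)$. Thus $\kappa\asymp b\asymp1/(1-\xi^2)$.

Put $x_k=G^{-1/2}z_k$ and $B_k=G^{1/2}A_kG^{1/2}$. As $G$ commutes with $U$, we have $\operatorname{tr}B_k=\operatorname{tr}(GA)=n$ for all $k$. Moreover $\|y_k\|^2/y_k^Ts_k\le1/2$ and $|\eta|/(1-\eta)\le1/2$. So (3.1) gives $\gamma_k=1$, and then (3.2) gives $\delta_k=\delta$. Finally $f(x_{k+1})=\xi^2f(x_k)$. ■

Proposition 5.1 and Theorem 5.1 show that, for this value of $L$, the worst asymptotic factor of BFGSD is $1-\Theta(1/\kappa)$. On the same problems and from the same $B_0$, BFGSA satisfies (4.7) with $K=O(\kappa)$.

## 6. An example and comparisons

The run in Theorem 5.1 uses special initial data. In two variables the slow behaviour occurs from $B_0=I$, and it is stable. For the Barzilai–Borwein method, a failure of superlinear convergence on an open set was recently found by Li, Jiang and Hong [11].

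**Theorem 6.1.** *Let $\sigma\le1/3$, $n=2$, $G=\operatorname{diag}(1,\mu)$ and $B_0=I$. Let every step of BFGSD be $4/3$ times the exact step. There are $\mu_0>0$ and an open cone containing $(\sqrt2,1)$ such that, whenever $0<\mu<\mu_0$ and $g_0$ lies in this cone,*

$$\lim_{k\to\infty}\frac{f(x_{k+1})}{f(x_k)}=1-4\mu+O(\mu^2),\qquad \lim_{k\to\infty}\delta_k=3+O(\mu).$$

*Proof* Here $\eta_k=-1/3$, so (1.2) holds. In two variables the bracket in (1.3) has rank one and kernel $s_k$. The trace condition therefore gives

$$B_{k+1}=(2-\vartheta)\frac{vv^T}{\|v\|^2}+\vartheta\frac{y_ky_k^T}{\|y_k\|^2},\qquad v\perp s_k,\qquad \vartheta=\gamma_k\frac{\|y_k\|^2}{y_k^Ts_k}. \tag{6.1}$$

So the method has no memory beyond the last step.

Describe the state by $(\phi,t)$, where the last step is parallel to $(1,-\phi)$ and the present gradient is parallel to $(\phi+t,1)$. The next gradient is $g-\frac43(g^Td/d^TGd)Gd$. Near the point considered below, the next state is therefore a rational function of $(\phi,t,\mu)$ which is regular at $\mu=0$.

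At $\mu=0$ we have $y_k$ parallel to $(1,0)$, $\vartheta=4/5$ and $v=(\phi,1)$. By (6.1), the solution of $Bd=(\phi+t,1)^T$ satisfies $d_1=5t/4$ and $v^Td=5(1+\phi^2)/6$. Hence

$$\phi_+=\phi-w,\qquad t_+=-\frac{t+w}3,\qquad w=\frac{2(1+\phi^2)}{3t}.$$

For every $\mu$ the iteration commutes with the reflection $(\phi,t)\mapsto(-\phi,-t)$. Composed with this reflection, the map at $\mu=0$ is $(\phi,t)\mapsto(w-\phi,(t+w)/3)$. It has the fixed point $\phi=t=1/\sqrt2$, with Jacobian

$$\begin{pmatrix}1/3&-2\\4/9&-1/3\end{pmatrix}.$$

The eigenvalues are $\pm i\sqrt7/3$, of modulus less than one. Thus, for small $\mu$, there is a fixed point at distance $O(\mu)$ which attracts a neighbourhood independent of $\mu$.

At $\mu=0$, the first step from $B_0=I$ and $g_0=(\sqrt2,1)$ leads exactly to $\phi=t=-1/\sqrt2$. Hence all nearby directions $g_0$ are attracted when $\mu$ is small.

At the fixed point, normalize the gradient to $(\phi+t,1)$. Then $f=1/(2\mu)+O(1)$, and one step decreases $f$ by

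$$\tfrac12(1-\eta^2)(t+w)^2+O(\mu)=2+O(\mu).$$

This gives the first limit. At $\mu=0$ the gradient $(\sqrt2,1)$ is an eigenvector of $B$ with eigenvalue $8/5$. So $q=8/5$, and (3.2) gives $\delta=(2-4/5)/(2-8/5)=3$. ■

The factor $1-4\mu+O(\mu^2)$ agrees to first order with the worst factor $((\kappa-1)/(\kappa+1))^2$ of steepest descent with exact line search [1, 9]. On the same quadratics, BFGSA and BFGSC need $O(\ln\kappa)$ iterations per digit, for any Wolfe steps.

In this example the eigenvalues of $B_k$ do stay clustered, near $8/5$ and $2/5$. But the Hessian is ill-conditioned, so the clustering prevents $B_k$ from preconditioning it.

**Remark 6.1.** Theorem 6.1 shows that three assertions of [3] do not hold in general: that $\delta_k$ stays close to $1$ (Proposition 4.1 there), that the products of the $\delta_k$ are bounded (Proposition 5.1 there), and that BFGSD with Wolfe steps converges superlinearly. By Remark 4.1, the growth of these products is what allows BFGSD to escape the bound of Theorem 4.2.

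## 7. Conclusions

The two parameters in (1.3) act very differently in fixed dimension. Scaling only the secant term, within a range of ratio $K$, costs $\Theta(\ln^{n-1}K)$ iterations per digit in the worst case. Fixing the trace can raise the cost to the order of the condition number. This agrees with the ranking of BFGSA and BFGSD observed in [3].

Our results concern worst cases, and three restrictions should be kept in mind. The bound $\ln^{n-1}K$ improves on $K$ only when $K$ is large in terms of $n$, so it does not account quantitatively for experiments with $100$ variables. Theorem 4.3 chooses $\gamma_k$ freely, and we have not shown that BFGSA or BFGSC themselves attain the exponent $n-1$. For $n\ge3$, the lower bound for BFGSD uses a special initial matrix and a Hessian whose norm is a small constant; whether it also holds on quadratics with $B_0=I$ remains open.
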